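# Worst-Case Loss of Equal Power Allocation for Linear Estimation of WSS Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide-sense stationary (WSS) process with $m$ components is estimated linearly at $n$ equally spaced times from measurements in white noise, and a total power budget is divided among these times. We determine, up to absolute constants, the largest factor by which the mean squared error under equal power can exceed the optimal error. It is $\min\{n,\sqrt m,\sqrt{1+\ln G}\}$, where $G$ bounds the ratio of the signal power to the optimal error. For scalar processes the factor never exceeds $20/3$, whatever the spectrum, window length and signal-to-noise ratio, and it can be arbitrarily close to $3/2$.

## I. Introduction

A transmitter that sounds a fading channel with pilot symbols often does not know the channel statistics, so it gives every pilot the same power. Bash, Goeckel and Towsley [1] showed that this is asymptotically optimal for a fixed scalar WSS process with square-integrable autocorrelation, sampled in accordance with the Nyquist criterion under a peak power constraint. On a finite window the edges make equal power suboptimal in general, and a limit theorem for a fixed process does not bound the damage. We ask how large the loss can be when the process, the window and the signal-to-noise ratio (SNR) are chosen together, as unfavorably as possible.

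We prove that the loss is bounded by an absolute constant for scalar processes. If each pilot measures $m$ jointly WSS channels, as with $m$ receive antennas, the worst loss is of order $\sqrt m$. We also find its dependence on the window length and on the accuracy of the estimate, with matching lower bounds.

The finite-window results known to us concern particular models. Balanced allocations are optimal for certain circulant covariances [2], and pilot patterns for finite blocks have been optimized numerically [3]. Optimal designs are known for polynomial regression [4], and equidistant sampling has been compared with the optimum for first-order trigonometric regression [5]. The closest bounds that are uniform over all spectra are the *upper* bounds on leverage scores in [6], [7], which limit the error at a sample in terms of its distance from the edge. Our question needs a *lower* bound, showing that a definite share of the error stays away from the edges. We obtain one by counting zeros in the complex frequency plane.

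Section II defines the problem and states two theorems. Section III develops the lemmas from which they are proved in Section IV, and Section V concludes.

## II. Power Allocation Problem

Let $\mathbf x_t\in\mathbb C^m$, $t\in\mathbb Z$, be a zero-mean WSS sequence with $v=\mathbb E\|\mathbf x_t\|^2\in(0,\infty)$. We assume nothing about its spectrum. The measurements are
$$\mathbf y_t=\sqrt{p_t}\,\mathbf x_t+\mathbf z_t ,$$
where the noise is white with covariance $\sigma^2\mathbf I_m$ and is uncorrelated with the signal. The power $p_t\ge0$ is common to the $m$ components. After rescaling the signal, we may take $\sigma^2=1$ and average power $1$. An *allocation* is then a nonnegative sequence $\mathbf p$ supported on $\{0,\dots,n-1\}$ with sum $n$. We impose no peak constraint; adding one can only reduce the loss of equal power.

For any finitely supported $\mathbf p\ge0$, the mean squared error (MSE) of the Wiener estimate of $\mathbf x_t$ is
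$$e_t(\mathbf p)=\min_{\{\mathbf H_s\}}\ \mathbb E\Big\|\mathbf x_t-\sum_s\mathbf H_s\mathbf x_s\Big\|^2+\sum_s\frac{\|\mathbf H_s\|_F^2}{p_s},$$
where $\mathbf H_s=0$ whenever $p_s=0$. Thus $e_t\le v$, and $e_t$ is nonincreasing in $\mathbf p$ and is unchanged when $t$ and $\mathbf p$ are shifted together. It is convex in $\mathbf p$, because $\|\mathbf H\|_F^2/p$ is jointly convex. The same formula gives
$$e_t(\mathbf p)\le\lambda\,e_t(\lambda\mathbf p),\qquad\lambda\ge1.\tag{1}$$

Let $\mathbf 1_N$ be the indicator of $\{0,\dots,N-1\}$, and put
$$\mathcal E(\mathbf p)=\frac1n\sum_{t=0}^{n-1}e_t(\mathbf p),\qquad \mathcal E_{\rm eq}=\mathcal E(\mathbf 1_n),\qquad \mathcal E_{\rm opt}=\min_{\text{allocations }\mathbf p}\mathcal E(\mathbf p).$$
We call $\gamma=\mathcal E_{\rm eq}/\mathcal E_{\rm opt}$ the *loss* and $G=v/\mathcal E_{\rm opt}$ the *estimation gain*.

**Theorem 1.** *For every $m$-variate WSS process and every $n$,*
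$$\gamma\le\min\big\{n,\ 10^5\sqrt m,\ 4\sqrt{1+\ln G}\big\}.$$
*Conversely, for all $m,n\ge1$ and $G_0>1$, there is a real $m$-variate WSS process with $G\le G_0$ and*
$$\gamma\ge\tfrac1{27}\min\big\{n,\ \sqrt m,\ \sqrt{1+\ln G_0}\big\}.$$

We have not tried to optimize the constant $10^5$. For scalar processes a separate argument gives a much smaller one.

**Theorem 2.** *For every scalar WSS process and every $n$, $\gamma\le20/3$. For $n\ge2$, the supremum of $\gamma$ over real scalar WSS processes is at least $3(n-1)/(2n-1)$.*

Both lower bounds hold within the class of square-summable autocorrelations. They therefore apply to Nyquist samples of band-limited processes with square-integrable autocorrelation, the class considered in [1].

## III. Prerequisites

We first bound the errors of equal power on a longer window, both inside it and at its ends. We then express the error covariance as an average of projections onto spans of pure tones. Finally, we bound the number of tones in such a span.

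Write $a_{N,t}=e_t(\mathbf 1_N)$, and call $\delta_t=\min\{t+1,N-t\}$ the *depth* of sample $t$ in the window of length $N$. Each depth occurs at most twice. Let $\mathbf R_N$ be the covariance of $(\mathbf x_0,\dots,\mathbf x_{N-1})$, and let $\mathbf M(\mathbf R)=\mathbf R(\mathbf I+\mathbf R)^{-1}$. Then $a_{N,t}$ is the trace of the $t$-th diagonal block of $\mathbf M(\mathbf R_N)$. By eigenvalue interlacing,
$$n\mathcal E_{\rm eq}=\operatorname{Tr}\mathbf M(\mathbf R_n)\le\operatorname{Tr}\mathbf M(\mathbf R)\tag{2}$$
whenever $\mathbf R\succeq0$ has $\mathbf R_n$ as a principal submatrix.

### A. Errors Inside a Window

The first lemma averages an optimal allocation over shifts. This takes the place of the cyclic symmetry used in [1]. Shift arguments also underlie the leverage bounds of [6], [7].

**Lemma 1.** *If $N\ge2n-1$, then $a_{N,t}\le\mathcal E_{\rm opt}\max\{1,n^2/\delta_t^2\}$ for $0\le t<N$.*

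*Proof.* Let $\mathbf p$ be optimal and let $\ell=\min\{\delta_t,n\}$. Suppose that $t+1\le N-t$, so that $N-t\ge n$. Define
$$q_u=\frac1\ell\sum_{s=0}^{\ell-1}p_{u-t+s}.\tag{3}$$
This sequence is supported in $[t-\ell+1,t+n-1]\subset[0,N-1]$, and $q_u\le n/\ell$. By (1), monotonicity, convexity and shift invariance,
$$a_{N,t}\le\frac n\ell\,e_t(\mathbf q)\le\frac n{\ell^2}\sum_{s=0}^{\ell-1}e_s(\mathbf p)\le\frac{n^2}{\ell^2}\,\mathcal E_{\rm opt}.$$
If $t+1>N-t$, let $s$ run over $n-\ell,\dots,n-1$ instead. ∎

### B. Errors at the Ends of a Window

Guo, Shamai and Verdú [8] showed that, in continuous time, the filtering error is the average over SNR of the smoothing error. We use a finite-window inequality based on the same idea.

**Lemma 2.** *Let $a=a_{N,c}$ for any $0\le c<N$. Then $a_{N,0}$ and $a_{N,N-1}$ are at most $a\,(1+\ln(v/a))$.*

*Proof.* Let $I_N(s)=\ln\det(\mathbf I+s\mathbf R_N)$, with $I_0=0$. Then $I_N'(s)=\sum_{t=0}^{N-1}e_t(s\mathbf 1_N)$. Discarding an end measurement shows that $e_t(s\mathbf 1_N)\le e_t(s\mathbf 1_{N-1})$ for $t<c$, and that $e_t(s\mathbf 1_N)\le e_{t-1}(s\mathbf 1_{N-1})$ for $t>c$. Hence, by (1), for $0<s\le1$,
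$$I_N'(s)-I_{N-1}'(s)\le e_c(s\mathbf 1_N)\le\min\{v,a/s\}.$$
Integration gives $I_N(1)-I_{N-1}(1)\le a(1+\ln(v/a))$.

Let $\mathbf K$ be the first or last diagonal block of $\mathbf M(\mathbf R_N)=\mathbf I-(\mathbf I+\mathbf R_N)^{-1}$. By the Schur complement formula,
$$I_N(1)-I_{N-1}(1)=-\ln\det(\mathbf I-\mathbf K)\ge\operatorname{Tr}\mathbf K.\qquad∎$$

### C. Reduction to Pure Tones

A *tone* is a vector $(e^{it\theta}\mathbf c)_{t=0}^{N-1}\in\mathbb C^{Nm}$ with $\theta$ real and $\mathbf c\in\mathbb C^m$. By the spectral representation, $\mathbf R_N/\operatorname{Tr}\mathbf R_N$ lies in the closed convex hull of the matrices $\mathbf f\mathbf f^*$, where $\mathbf f$ is a tone of norm one. These matrices form a compact set, so their convex hull is already closed. Thus $\mathbf R_N=\mathbf F\mathbf F^*$ for a finite matrix $\mathbf F$ whose columns are tones.

The next identity is known in the theory of determinantal point processes (see [9] and its references). We include the short proof.

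**Lemma 3.** *Let $\mathbf F$ be any matrix. Draw a set $S$ of its columns with probability $\det(\mathbf F_S^*\mathbf F_S)/\det(\mathbf I+\mathbf F\mathbf F^*)$, and let $\boldsymbol\Pi_S$ be the orthogonal projection onto their span. The columns drawn are almost surely linearly independent, and*
$$\mathbb E\,\boldsymbol\Pi_S=\mathbf M(\mathbf F\mathbf F^*),\qquad\mathbb E|S|=\operatorname{Tr}\mathbf M(\mathbf F\mathbf F^*).$$

*Proof.* Expansion in principal minors gives $\sum_S\det(\mathbf F_S^*\mathbf F_S)=\det(\mathbf I+\mathbf F\mathbf F^*)$, and dependent sets contribute zero. Append an arbitrary column $\mathbf g$ to $\mathbf F$. The left side increases by $\sum_S\det(\mathbf F_S^*\mathbf F_S)\,\mathbf g^*(\mathbf I-\boldsymbol\Pi_S)\mathbf g$. The right side increases by $\det(\mathbf I+\mathbf F\mathbf F^*)\,\mathbf g^*(\mathbf I+\mathbf F\mathbf F^*)^{-1}\mathbf g$. This proves the first formula, and the second is its trace. ∎

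### D. Counting Scalar Tones

A short filter cannot pass many frequencies unchanged unless it has large energy, however closely the frequencies are spaced.

**Lemma 4.** *Suppose that $\phi(\theta)=\sum_{|u|\le n}h_ue^{iu\theta}$ equals $1$ at $k\le2n$ real points that are distinct modulo $2\pi$. Then*
$$\sum_u\Big(1+\frac{u^2}{n^2}\Big)|h_u|^2\ge\frac{3k}{16n}.$$

*Proof.* We first show that, for $w=X+iY\ne0$ with $X\ge0$,
$$\frac{Y^2}{1+Y^2}\ge\operatorname{Re}\Big[\frac w{1+w}-\frac{3w}8-\frac1{8w}\Big].\tag{4}$$
Direct computation gives
$$\operatorname{Re}\frac w{1+w}-\frac{Y^2}{1+Y^2}=XT,\qquad T=\frac{1+X-Y^2}{(1+Y^2)\big((1+X)^2+Y^2\big)}.$$
With $\rho=|w|$, it suffices to prove $T\le\frac38+\frac1{8\rho^2}$. We may assume $T>0$, and then
$$1/T\ge(1+Y^2)(1+X+Y^2)\ge1+X+2Y^2.$$
If $\rho\ge\frac12$, then $\rho-X=Y^2/(\rho+X)\le2Y^2$, so $T\le1/(1+\rho)$. The claim follows from
$$\frac38+\frac1{8\rho^2}-\frac1{1+\rho}=\frac{(\rho-1)^2(3\rho+1)}{8\rho^2(1+\rho)}\ge0.$$
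If $\rho<\frac12$, then $X\ge2X^2$, so $T\le1/(1+2\rho^2)$. The claim now follows from $6\rho^4-3\rho^2+1>0$. This proves (4).

The lemma is clear if $\phi\equiv1$. Otherwise, factor $r(\theta)=|1-\phi(\theta)|$ and reflect zeros in the unit circle to obtain
$$r(\theta)=c\prod_{j=1}^{2n}|1-\alpha_je^{i\theta}|,\qquad c>0,\quad|\alpha_j|\le1.$$
Some $\alpha_j$ may vanish, and at least $k$ have modulus one. The function
$$w(z)=\frac1{2n}\sum_{j=1}^{2n}\frac{1+\alpha_jz}{1-\alpha_jz}$$
has positive real part in the unit disc, and $w(0)=1$. Its boundary values $X+iY$ satisfy $r'/r=nY$ almost everywhere. Therefore
$$|\phi|^2+\frac{|\phi'|^2}{n^2}\ge(1-r)^2+r^2Y^2\ge\frac{Y^2}{1+Y^2}.$$

Apply (4) and average over the circle. The bounded analytic function $w/(1+w)$ has mean $\frac12$. By Fatou's lemma, $\operatorname{Re}(1/w)$ has mean at most $1$. The terms of $w$ with $|\alpha_j|=1$ are purely imaginary almost everywhere, so $X$ has mean at most $1-k/(2n)$. By Parseval's identity, the sum in the lemma is at least
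$$\frac12-\frac38\Big(1-\frac k{2n}\Big)-\frac18=\frac{3k}{16n}.\qquad∎$$

### E. Counting Vector Tones

Let $N\ge2$, and let $\boldsymbol\Pi$ be the orthogonal projection onto the span of $k$ linearly independent tones. Let $\kappa_t\le m$ be the trace of its $t$-th diagonal block, so that $\sum_t\kappa_t=k$.

We probe $\boldsymbol\Pi$ with damped exponentials. For $\zeta=\theta+iy$, let $\mathbf E(\zeta)$ be the $Nm\times m$ matrix with blocks $e^{it\zeta}\mathbf I_m$, and put
$$\Lambda(y)=\sum_{t=0}^{N-1}e^{-2ty},\qquad w_t=\frac{e^{-2ty}}{\Lambda},\qquad\mathbf V=\frac{\mathbf E}{\sqrt\Lambda},\qquad\mathbf Q(\zeta)=\mathbf V^*(\mathbf I-\boldsymbol\Pi)\mathbf V.$$
Then $\mathbf V^*\mathbf V=\mathbf I$ and $0\preceq\mathbf Q\preceq\mathbf I$. Let $\nu(\zeta)\le m$ be the number of eigenvalues of $\mathbf Q(\zeta)$ in $[0,\frac12]$. Define
$$\bar\nu(y)=\frac1{2\pi}\int_0^{2\pi}\nu(\theta+iy)\,d\theta,\qquad\omega(y)=\min\{N^2,y^{-2}\}.$$

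Lemma 5 bounds $k$ in terms of $\bar\nu$. Lemma 6 bounds $\bar\nu$ without using the samples nearest the edges.

**Lemma 5.** *If $\bar\nu(0)<1$, then*
$$k\le9\int_{\mathbb R}\omega(y)\min\{\bar\nu(y),\,4m\bar\nu(0)\}\,dy.$$

*Proof.* For $q>0$, let
$$g(q)=\max\{1-2q,0\}^2,\qquad\chi(q)=-\int_q^\infty\frac{g(r)}r\,dr.$$
Then $\chi\le0$, $\chi$ vanishes on $[\frac12,\infty)$, and $q\chi'(q)=g(q)$. Moreover, $\chi(q)-\ln q$ extends to a $C^2$ function on $\mathbb R$. We apply Green's identity to the potential $U(\zeta)=\operatorname{Tr}\chi(\mathbf Q(\zeta))\le0$.

*Step 1: The Laplacian of $U$ where $\mathbf Q$ is invertible.* Let $\bar t$ and $\beta^2$ be the mean and variance of $t$ under the weights $w_t$. We have $4\beta^2\le(N-1)^2$ and
$$4\beta^2=(\ln\Lambda)''=\sinh^{-2}y-N^2\sinh^{-2}(Ny),$$
so $4\beta^2\le\omega(y)$. Multiply block $t$ of $\mathbf V$ by $(t-\bar t)/\beta$ to obtain another isometry $\mathbf V_1$, and set
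$$\mathbf B=\mathbf V^*(\mathbf I-\boldsymbol\Pi)\mathbf V_1,\qquad\mathbf C=\mathbf V_1^*(\mathbf I-\boldsymbol\Pi)\mathbf V_1.$$
Write $\partial=\partial/\partial\zeta$ and $\bar\partial=\partial/\partial\bar\zeta$, so that $\Delta=4\bar\partial\partial$. Since $\mathbf E$ is holomorphic, $\partial\Lambda=i\bar t\Lambda$ and $\bar\partial\bar t=-i\beta^2$, differentiation gives
$$\partial\mathbf Q=i\beta\mathbf B,\qquad\bar\partial\partial\mathbf Q=\beta^2(\mathbf C-\mathbf Q).$$

Work in an eigenbasis of $\mathbf Q$ at the given point, with eigenvalues $q_a>0$. Denote divided differences by $f[\cdot,\cdot]$. The Daleckii–Krein formula [10, Theorem V.3.3] states that, for $f\in C^1$, the derivative of $f(\mathbf Q)$ in the direction $\mathbf H$ has entries $f[q_a,q_b]H_{ab}$. Taking $f=\chi'$ yields
$$\frac{\Delta U}{4\beta^2}=\sum_b\chi'(q_b)(C_{bb}-q_b)+\sum_{a,b}\chi'[q_a,q_b]\,|B_{ab}|^2.$$

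Put $\mathbf Z=\mathbf Q^{-1/2}\mathbf B$. Since $(\mathbf I-\boldsymbol\Pi)\mathbf V\mathbf Q^{-1/2}$ is an isometry, $\mathbf Z^*\mathbf Z\preceq\mathbf C\preceq\mathbf I$. In particular, $C_{bb}\ge\sum_a|Z_{ab}|^2$, and all rows and columns of $\mathbf Z$ have norm at most one. Using $\chi'\ge0$ and the product rule $g[q_a,q_b]=q_a\chi'[q_a,q_b]+\chi'(q_b)$, we obtain
$$\frac{\Delta U}{4\beta^2}\ge-\sum_bg(q_b)+\sum_{a,b}g[q_a,q_b]\,|Z_{ab}|^2.$$
Here $\sum_bg(q_b)\le\nu$. Also $|g[q_a,q_b]|\le4$, and this divided difference vanishes outside $\nu$ rows and $\nu$ columns. The right side is therefore at least $-9\nu$, and
$$\Delta U\ge-9\,\omega(y)\,\nu(\zeta).\tag{5}$$

*Step 2: The singularities of $U$.* In the variable $z=e^{i\zeta}$, the matrix $\mathbf Q$ is smooth on the whole Riemann sphere. At infinity this is seen by dividing $\mathbf E$ by $z^{N-1}$ and using the coordinate $1/z$. By the Cauchy–Binet formula, $\Lambda^m\det\mathbf Q$ is the sum of the squared moduli of the $m\times m$ minors of $(\mathbf I-\boldsymbol\Pi)\mathbf E$. These minors are polynomials in $z$. They are not all zero, because $\bar\nu(0)<1$ implies that $\mathbf Q$ is invertible somewhere.

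The function $U-\ln\det\mathbf Q$ is $C^2$. Hence, in a local coordinate near any point $z_0$ of the sphere,
$$U=2\mu\ln|z-z_0|+(\text{a }C^2\text{ function}),$$
where $\mu\ge0$ is the least order of vanishing of the minors. The distribution $\Delta U$ thus consists of finitely many point masses $4\pi\mu$ and a density satisfying (5).

If $j$ of the tones have frequency $\theta$, their vectors $\mathbf c$ are independent and lie in the kernel of $(\mathbf I-\boldsymbol\Pi)\mathbf E(\theta)$. Every minor then vanishes there to order at least $j$. Consequently, the closed set
$$\Omega=\{\theta\in\mathbb R:\nu(\theta)\ge1\}$$
carries point masses totaling at least $4\pi k$ per period. Note that $U=0$ on $\mathbb R\setminus\Omega$, and that $|\Omega|\le2\pi\bar\nu(0)$. Here and below, periodic sets are measured over one period.

*Step 3: A test function.* Let $\mathcal A$ be the open $2\epsilon$-neighborhood of $\Omega$. Let $\mathcal B\supset\mathcal A$ be the union of all bounded open intervals more than half of whose length lies in $\mathcal A$. The weak-type inequality for the uncentered maximal function, whose constant in one dimension is $2$, gives $|\mathcal B|\le4|\mathcal A|$. Define $\psi_1$ to be $1$ on $\mathcal A$, $2$ on $\mathcal B\setminus\mathcal A$, and $0$ elsewhere. We claim that
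$$\int_{\mathbb R}\frac{\psi_1(x)-1}{(x-s)^2}\,dx\ge0\qquad\text{for }s\in\mathcal A.\tag{6}$$
This is clear if $\mathcal B=\mathbb R$. Otherwise, let $s+d$ be the first point to the right of $s$ outside $\mathcal B$. At most half of $(s,s+d)$ lies in $\mathcal A$, since otherwise a slightly longer interval would put $s+d$ in $\mathcal B$. The rest lies in $\mathcal B\setminus\mathcal A$. The integral over $x>s$ is therefore at least
$$\int_{d/2}^d\frac{du}{u^2}-\int_d^\infty\frac{du}{u^2}=0.$$
The same argument applies to $x<s$, proving (6).

Let $\psi_0$ be the convolution of $\psi_1$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. Then $\psi_0=1$ near $\Omega$, and (6) holds for $\psi_0$ at every $s\in\Omega$. Let $\psi(\theta+iy)$ be the Poisson integral of $\psi_0$ at height $|y|$. We have $0\le\psi\le2$ and $\int_0^{2\pi}\psi(\theta+iy)\,d\theta\le8|\mathcal A|$ for all $y$. For $\theta\in\Omega$,
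$$\psi(\theta)=1,\qquad\partial_y\psi(\theta+i0)=\frac1\pi\int_{\mathbb R}\frac{\psi_0(x)-1}{(x-\theta)^2}\,dx\ge0.$$

*Step 4: Green's identity.* On the sphere, $\psi$ is continuous, and it is harmonic in each hemisphere and smooth up to the equator. Its Laplacian is the measure $2\,\partial_y\psi(\theta+i0)\,d\theta$ on the equator. Since $U$ has only logarithmic singularities, Green's identity gives
$$\int\psi\,d(\Delta U)=2\int_0^{2\pi}U(\theta)\,\partial_y\psi(\theta+i0)\,d\theta\le0.$$
The inequality holds because $U\le0$ on $\Omega$ and $U=0$ on the rest of the equator. By Steps 1 and 2,
$$4\pi k\le9\iint\omega\,\nu\,\psi\,d\theta\,dy\le9\int_{\mathbb R}\omega(y)\min\{4\pi\bar\nu(y),\,8m|\mathcal A|\}\,dy.$$
As $\epsilon\to0$, $|\mathcal A|$ decreases to $|\Omega|\le2\pi\bar\nu(0)$, and the lemma follows. ∎

**Lemma 6.** *Let $\eta=1/N+2|y|$ and $J=\{t:\delta_t>1/(16\eta)\}$. Then $\bar\nu(y)\le8\eta\sum_{t\in J}\kappa_t$.*

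*Proof.* For $y\ne0$,
$$\max_tw_t=\frac{1-e^{-2|y|}}{1-e^{-2N|y|}}\le2|y|\Big(1+\frac1{2N|y|}\Big)=\eta,$$
and the same bound holds at $y=0$. At most $1/(8\eta)$ indices lie outside $J$, so their total weight is at most $\frac18$. Let $\mathbf V_J$ be $\mathbf V$ with the blocks outside $J$ set to zero. Then $\|\mathbf V-\mathbf V_J\|\le1/\sqrt8$ in operator norm.

On a subspace of dimension $\nu(\zeta)$ we have $\|\boldsymbol\Pi\mathbf V\mathbf c\|\ge\|\mathbf c\|/\sqrt2$, and hence $\|\boldsymbol\Pi\mathbf V_J\mathbf c\|\ge\|\mathbf c\|/\sqrt8$. Thus $\nu(\zeta)\le8\operatorname{Tr}(\mathbf V_J^*\boldsymbol\Pi\mathbf V_J)$. The mean of this trace over $\theta$ is $\sum_{t\in J}w_t\kappa_t\le\eta\sum_{t\in J}\kappa_t$. ∎

## IV. Worst-Case Loss of Equal Power Allocation

*Proof (Theorem 1).* We establish the three upper bounds and then construct the example.

*The bound $n$.* Every allocation satisfies $\mathbf p\le n\mathbf 1_n$. By (1), $e_t(\mathbf 1_n)\le n\,e_t(n\mathbf 1_n)\le n\,e_t(\mathbf p)$, so $\gamma\le n$.

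*The bound in terms of $G$.* Put $L=1+\ln G$. By Lemma 1, $a_{2n-1,n-1}\le\mathcal E_{\rm opt}$. The function $a(1+\ln(v/a))$ increases on $(0,v]$, so Lemma 2 bounds the errors at both ends of a window of length $2n-1$ by $L\mathcal E_{\rm opt}$. Every sample of a window of length $4n$ is an end of a subwindow of length $2n-1$. Hence $a_{4n,t}\le L\mathcal E_{\rm opt}$ for all $t$. Combining this with Lemma 1 and (2),
$$n\mathcal E_{\rm eq}\le\sum_ta_{4n,t}\le2\mathcal E_{\rm opt}\int_0^{2n}\min\big\{L,\max\{1,n^2/\delta^2\}\big\}\,d\delta=4n\sqrt L\,\mathcal E_{\rm opt}.$$

*The bound in terms of $m$.* We may assume $n\ge2$. Let $N=2n-1$, write $\mathbf R_N=\mathbf F\mathbf F^*$ with tones as columns, and draw $\boldsymbol\Pi=\boldsymbol\Pi_S$ as in Lemma 3. The quantities $k$, $\kappa_t$ and $\bar\nu$ of Section III-E are now random. By (2) and Lemma 1,
$$\mathbb Ek\ge n\mathcal E_{\rm eq},\qquad\mathbb E\kappa_t=a_{N,t}\le n^2\mathcal E_{\rm opt}/\delta_t^2.$$
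For every $a>0$, the sum of $\delta^{-2}$ over the integers $\delta>a$ is at most $2/a$. Lemma 6 therefore gives
$$\mathbb E\,\bar\nu(y)\le W\,(1/N+2|y|)^2,\qquad W=512\,n^2\mathcal E_{\rm opt}.$$
In particular, $\mathbb E\,\bar\nu(0)\le W/N^2$ and $\omega(y)\,\mathbb E\,\bar\nu(y)\le9W$.

Every outcome satisfies
$$k\le\sum_t\min\{\kappa_t,\,m\bar\nu(0)\}+9\int_{\mathbb R}\omega(y)\min\{\bar\nu(y),\,4m\bar\nu(0)\}\,dy.$$
Indeed, the first term equals $k$ if $\bar\nu(0)\ge1$, and otherwise Lemma 5 applies. The expectation of a minimum is at most the minimum of the expectations, so
$$\mathbb Ek\le\int_{\mathbb R}\min\Big\{\frac W{\delta^2},\frac{mW}{N^2}\Big\}d\delta+9\int_{\mathbb R}\min\Big\{9W,\frac{4mW}{N^2y^2}\Big\}dy=(4+216)\frac{W\sqrt m}N.$$
Here we used $\int_{\mathbb R}\min\{a,b/y^2\}\,dy=4\sqrt{ab}$. Since $N\ge3n/2$, it follows that
$$\gamma\le220\cdot512\cdot\tfrac23\sqrt m<10^5\sqrt m.$$

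*The lower bound.* We let the components be delayed and amplified copies of one real white sequence $\xi_s$ of unit variance. Fix an integer $1\le r\le m$, put $\tau=\lceil n/\sqrt r\,\rceil$, and define
$$(\mathbf x_t)_j=2^{j/2}\,\xi_{t+j\tau}\quad(1\le j\le r),\qquad(\mathbf x_t)_j=0\quad(j>r).$$
This process is WSS with finitely supported autocorrelation.

Group the pairs $(t,j)$ with $0\le t<n$ and $1\le j\le r$ into classes according to the value of $t+j\tau$. Different classes measure uncorrelated variables, so a class $\mathcal C$ contributes
$$\frac{\sum_{(t,j)\in\mathcal C}2^j}{1+\sum_{(t,j)\in\mathcal C}2^jp_t}$$
to $n\mathcal E(\mathbf p)$. Call the pair with the largest $j$ the *leader* of its class. The contribution is at least $\frac23$ under equal power. Under any allocation it is at most $2/p_t$, where $t$ is the time of the leader.

A pair is a leader exactly when $t<\tau$ or $j=r$. The number $\ell_t$ of leaders at time $t$ is thus $r$ for $t<\tau$ and $1$ otherwise. Choosing $p_t$ proportional to $\sqrt{\ell_t}$ gives
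$$n\mathcal E_{\rm eq}\ge\tfrac23r\tau,\qquad n\mathcal E_{\rm opt}\le\tfrac2n\big(\tau\sqrt r+n\big)^2.$$
With $\rho=\tau\sqrt r/n\ge1$, we obtain
$$\gamma\ge\frac{\sqrt r}3\cdot\frac\rho{(1+\rho)^2}.$$
If $n\ge\sqrt r$, then $\rho\le2$ and $\gamma\ge\frac2{27}\sqrt r$. If $n<\sqrt r$, then $\tau=1$ and $\gamma\ge\sqrt r/(12\rho)=n/12$. In both cases $\gamma\ge\frac2{27}\min\{n,\sqrt r\}$.

To bound the gain, apply Lemma 1 and keep only the error in component $r$:
$$\mathcal E_{\rm opt}\ge a_{2n-1,n-1}\ge\frac{2^r}{1+\sum_{j=1}^r2^j}>\frac12.$$
Since $v<2^{r+1}$, we have $G<2^{r+2}$. For $G_0\ge8$, take $r=\min\{m,\lfloor\log_2G_0\rfloor-2\}$. Then $G\le G_0$ and $r\ge\frac14\min\{m,1+\ln G_0\}$, which gives the stated bound. For $G_0<8$ the stated bound is less than $1$, and a white process of sufficiently small variance meets it. ∎

*Proof (Theorem 2).* For $m=1$, reversing time and conjugating preserves the autocorrelation. Thus $\mathcal E$ is invariant under reversal of the allocation, and by convexity some optimal allocation $\mathbf p$ is symmetric.

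As in (3), put $q_u=\frac1n\sum_{s=0}^{n-1}p_{u+s}$, so that $e_0(\mathbf q)\le\mathcal E_{\rm opt}$. By the symmetry of $\mathbf p$, we have $\mathbf q\le\mathbf b$, where
$$b_u=1\quad(|u|\le n/2),\qquad b_u=\tfrac12\quad(n/2<|u|<n),\qquad b_u=0\quad(|u|\ge n).$$
Let $\mathbf R$ be the covariance of $(\sqrt{b_u}\,x_u)_{|u|<n}$. It has $\mathbf R_n$ as a principal submatrix. It also factors as $\mathbf F\mathbf F^*$, with columns that are multiples of vectors $(\sqrt{b_u}\,e^{iu\theta})_{|u|<n}$. Draw $S$ as in Lemma 3. Then
$$\mathcal E_{\rm opt}\ge e_0(\mathbf b)=\mathbf M(\mathbf R)_{00}=\mathbb E\,(\boldsymbol\Pi_S)_{00},\qquad\mathbb E|S|\ge n\mathcal E_{\rm eq}.\tag{7}$$

The columns in $S$ are independent, so their frequencies are distinct and $|S|<2n$. Put $h_u=\sqrt{b_u}\,(\boldsymbol\Pi_S)_{0u}$. Since $\boldsymbol\Pi_S$ fixes these columns, $\sum_uh_ue^{iu\theta}=1$ at each of their frequencies. Also $b_u(1+u^2/n^2)\le\frac54$. By Lemma 4,
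$$(\boldsymbol\Pi_S)_{00}=\sum_{|u|<n}\frac{|h_u|^2}{b_u}\ge\frac45\cdot\frac{3|S|}{16n}=\frac{3|S|}{20n}.$$
Substitution into (7) gives $\gamma\le20/3$.

For the lower bound, take $x_t=A(\xi_1\cos\theta t+\xi_2\sin\theta t)$, where $\xi_1,\xi_2$ are uncorrelated with unit variance. Let $A\to\infty$ and then $\theta\to0$. For any fixed allocation with at least two nonzero entries, $n\mathcal E(\mathbf p)$ tends to the weighted least-squares error of a straight line,
$$\operatorname{Tr}\big[(\mathbf X^T\operatorname{diag}(\mathbf p)\mathbf X)^{-1}\mathbf X^T\mathbf X\big],$$
where $\mathbf X$ has rows $(1,\ t-\frac{n-1}2)$. This equals $2$ under equal power. With power $n/2$ at each end of the window, it equals $1+\frac{n+1}{3(n-1)}$. The ratio is $3(n-1)/(2n-1)$.

Finally, multiplying the autocorrelation at lag $u$ by $(1-\epsilon)^{|u|}$ gives a square-summable autocorrelation. The errors are continuous in $\mathbf R_n$, so letting $\epsilon\to0$ gives the same lower bound within that class. ∎

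## V. Conclusion

When the $m$ components of a WSS process share the power of each of $n$ equally spaced measurements in white noise, the worst-case MSE loss of equal power is of order $\min\{n,\sqrt m,\sqrt{1+\ln G}\}$. A large loss $\gamma$ therefore requires at least a constant multiple of $\gamma^2$ components and an estimation gain exponential in $\gamma^2$. For scalar processes, the worst loss over all spectra, windows and SNRs lies between $3/2$ and $20/3$. We have not determined its exact value, and we conjecture that it is $3/2$.
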